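# An Elementary Proof of Generic Identifiability for Sparse Latent Class Models with Analytic Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse latent class models (SLCMs) relate binary test responses to binary attributes through a sparse coefficient matrix. Chen, Culpepper and Liang (2020) gave two conditions on the sparsity pattern under which almost all parameters are identifiable up to relabeling of the latent classes, assuming positive class proportions and a one-to-one real analytic link. Their proof rests on Kruskal's theorem on three-way arrays. We give a short, self-contained proof under the same assumptions. Uniqueness follows from one change of basis and two comparisons of coefficients, and genericity follows from evaluating one analytic function at one point. No tensor decomposition theorem, eigenvalue argument or analysis of rank-one matrices is needed.

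**Key words:** sparse latent class models, cognitive diagnosis, generic identifiability.

## 1. Introduction

Cognitive diagnostic models (CDMs) explain the answers to $J$ test items by the presence or absence of $K$ unobserved attributes. The $2^K$ attribute profiles serve as latent classes, and answers are independent within each class. In the sparse latent class model (SLCM), each item is regressed on the attributes and their interactions. A binary matrix $\boldsymbol\Delta$ records which coefficients may be nonzero, and many familiar CDMs arise from particular choices of this matrix.

These coefficients can be interpreted only if the distribution of the responses determines them. Xu (2017) gave conditions for strict identifiability that include two single-attribute items for each attribute. Allman et al. (2009) proved that unrestricted latent class models with enough items are identifiable outside a null set. However, a sparse model may lie entirely inside that null set. Chen, Culpepper and Liang (2020, Theorem 1), henceforth CCL, closed this gap. For a one-to-one real analytic link and positive class proportions, they obtained generic identifiability up to class labels whenever two disjoint blocks of $K$ items each have an active diagonal of main effects and the remaining items carry a main effect of every attribute.

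This paper gives an elementary proof of that theorem. Given a second parameter with the same response distribution, we expand its class distributions on the first block in terms of the true ones. Summing out one block at a time then shows that the matrix of this expansion is a permutation matrix. Nothing is assumed about the sparsity pattern or the ranks of the second parameter.

Section 2 fixes the model. Section 3 reviews earlier proofs and states the theorem, with the complete proof in Sect. 3.5. Section 4 compares the arguments. The Appendix explains why the link and the meaning of label switching must be specified.

## 2. Model Setup

Let $\boldsymbol Y\in\{0,1\}^J$ be the response vector and $\boldsymbol\alpha\in\{0,1\}^K$ the attribute profile. The class proportions $\pi_{\boldsymbol\alpha}$ are positive and sum to one. Given $\boldsymbol\alpha$, the responses are independent, with

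$$
\theta_{j,\boldsymbol\alpha}=\mathbb P(Y_j=1\mid\boldsymbol\alpha)=\Psi(\boldsymbol a_{\boldsymbol\alpha}^{\mathrm T}\boldsymbol\beta_j),
\qquad
\boldsymbol a_{\boldsymbol\alpha}=\Big(1,\alpha_1,\ldots,\alpha_K,\alpha_1\alpha_2,\ldots,\prod_{k=1}^K\alpha_k\Big)^{\mathrm T}.
$$

The *coefficient matrix* $\boldsymbol B$ has rows $\boldsymbol\beta_j^{\mathrm T}$, and $\beta_{j,k}$ denotes the main effect of attribute $k$ on item $j$. The binary *sparsity matrix* $\boldsymbol\Delta$ has the same shape, with $\delta_{j,k}$ in the position of $\beta_{j,k}$. We write $\mathbb R^{\boldsymbol\Delta}$ for the linear space of coefficient matrices that vanish wherever $\boldsymbol\Delta$ does.

The link $\Psi:\mathbb R\to\mathbb R$ is assumed to be one-to-one and real analytic. This covers every real analytic distribution function, in particular the probit and logit models, as well as $\Psi(x)=e^x$ and $\Psi(x)=x$. A *parameter* is a pair $(\boldsymbol\pi,\boldsymbol B)$ for which all $\theta_{j,\boldsymbol\alpha}$ lie in $[0,1]$.

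## 3. Identifiability

### 3.1. Identifiability Issue

Let $\mathbb P(\boldsymbol\pi,\boldsymbol B)$ denote the distribution of $\boldsymbol Y$. Renaming the classes does not change it. Accordingly, write $(\boldsymbol\pi,\boldsymbol B)\sim(\tilde{\boldsymbol\pi},\tilde{\boldsymbol B})$ if some permutation $\sigma$ of $\{0,1\}^K$ satisfies

$$
\tilde\pi_{\sigma(\boldsymbol\alpha)}=\pi_{\boldsymbol\alpha},\qquad
\boldsymbol a_{\sigma(\boldsymbol\alpha)}^{\mathrm T}\tilde{\boldsymbol\beta}_j=\boldsymbol a_{\boldsymbol\alpha}^{\mathrm T}\boldsymbol\beta_j
\qquad\text{for all }j,\boldsymbol\alpha .
\tag{1}
$$

Suitably ordered, the vectors $\boldsymbol a_{\boldsymbol\alpha}$ form a triangular matrix with unit diagonal. Hence $\boldsymbol B$ and $\sigma$ determine $\tilde{\boldsymbol B}$.

**Definition 1.** A parameter $(\boldsymbol\pi,\boldsymbol B)$ is *identifiable* if every parameter $(\tilde{\boldsymbol\pi},\tilde{\boldsymbol B})$ with $\mathbb P(\tilde{\boldsymbol\pi},\tilde{\boldsymbol B})=\mathbb P(\boldsymbol\pi,\boldsymbol B)$, whatever its sparsity pattern, satisfies $(\boldsymbol\pi,\boldsymbol B)\sim(\tilde{\boldsymbol\pi},\tilde{\boldsymbol B})$.

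This is the form of label switching that CCL's proof establishes. Their introduction speaks of permuting attributes, but under that narrower reading the theorem is false (Example 2 in the Appendix).

### 3.2. Prior Work

Following Allman et al. (2009), CCL divide the items into three blocks and apply the uniqueness theorem of Kruskal (1977). They verify its rank conditions by showing that an analytic determinant is nonzero at a point where the matrix is a Kronecker product. We take both the division into blocks and this device from them. Analogous conditions on the $\boldsymbol Q$-matrix appear in Gu and Xu (2020, 2021). Kruskal's theorem remains the basis of later results, such as Culpepper (2023) and Zhang et al. (2026).

Only a special case of Kruskal's theorem is needed here, in which two factors have full rank. That case is classical and is often named after Jennrich (Harshman 1972; Leurgans et al. 1993). Its usual proof is by simultaneous diagonalization, as in Rhodes (2010, Lemma 1 and Corollary 2).

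The arguments closest to ours avoid eigenvalues. Koiran and Oliveira (2025, Appendix B) determine the rank-one matrices in the span of the slices of the array. Kirkpatrick (2001) combines a change of basis with a lemma on factorable vectors, assuming independence conditions for both decompositions. Thus neither the statement of Theorem 2 below nor the idea of changing basis is new. Our contribution is the shorter argument, in which marginalization replaces these auxiliary steps.

### 3.3. Generic Identifiability

Let $\Omega_{\boldsymbol\Delta}$ be the set of parameters with $\boldsymbol B\in\mathbb R^{\boldsymbol\Delta}$. It carries the Lebesgue measure of the product of the probability simplex and $\mathbb R^{\boldsymbol\Delta}$.

**Definition 2.** The space $\Omega_{\boldsymbol\Delta}$ is *generically identifiable* if its non-identifiable parameters form a null set.

### 3.4. Identifiability Conditions

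CCL's conditions require an ordering of the items with the following properties. All other entries of $\boldsymbol\Delta$, including the intercepts, are arbitrary.

**(G1)** $\delta_{k,k}=\delta_{K+k,k}=1$ for $k=1,\ldots,K$.

**(G2)** For each $k=1,\ldots,K$, some item $j_k>2K$ has $\delta_{j_k,k}=1$. The items $j_k$ need not be distinct.

**Theorem 1** (Chen, Culpepper and Liang 2020). *Let $\Psi$ be one-to-one and real analytic, and let $\boldsymbol\Delta$ satisfy (G1) and (G2). Then $\Omega_{\boldsymbol\Delta}$ is generically identifiable. More precisely, there is a closed null set $Z\subset\mathbb R^{\boldsymbol\Delta}$ such that every $(\boldsymbol\pi,\boldsymbol B)\in\Omega_{\boldsymbol\Delta}$ with $\boldsymbol B\notin Z$ is identifiable.*

*Remark 1.* The conclusion persists under the monotonicity constraints used by CCL, since constraints only remove parameters and competitors.

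*Remark 2.* CCL introduce the model with an arbitrary distribution function as link, but their Remark 2 and their proof use analyticity. Some assumption on the link is necessary (Example 1 in the Appendix).

### 3.5. Proof of Generic Identifiability

Split a response pattern as $(u,v,w)$, where $u$ holds the answers to items $1,\ldots,K$, $v$ those to items $K+1,\ldots,2K$, and $w$ the rest. Let $f_{\boldsymbol\alpha}$, $g_{\boldsymbol\alpha}$ and $h_{\boldsymbol\alpha}$ be the distributions of the three blocks in class $\boldsymbol\alpha$. For instance,

$$
f_{\boldsymbol\alpha}(u)=\prod_{j=1}^K\theta_{j,\boldsymbol\alpha}^{u_j}(1-\theta_{j,\boldsymbol\alpha})^{1-u_j}.
$$

Let $\boldsymbol M_1$ and $\boldsymbol M_2$ be the $2^K\times2^K$ matrices with rows $f_{\boldsymbol\alpha}$ and $g_{\boldsymbol\alpha}$. These formulas make sense for every real matrix $\boldsymbol B$.

**Theorem 2.** *Let $\Psi$ be one-to-one. A parameter $(\boldsymbol\pi,\boldsymbol B)$ is identifiable if $\boldsymbol M_1$ and $\boldsymbol M_2$ are nonsingular and the $h_{\boldsymbol\alpha}$ are distinct.*

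*Proof.* Suppose that a second parameter, with classes indexed by $\boldsymbol\gamma$, gives the same distribution:

$$
\sum_{\boldsymbol\alpha}\pi_{\boldsymbol\alpha}f_{\boldsymbol\alpha}(u)g_{\boldsymbol\alpha}(v)h_{\boldsymbol\alpha}(w)
=\sum_{\boldsymbol\gamma}\tilde\pi_{\boldsymbol\gamma}\tilde f_{\boldsymbol\gamma}(u)\tilde g_{\boldsymbol\gamma}(v)\tilde h_{\boldsymbol\gamma}(w).
\tag{2}
$$

The $f_{\boldsymbol\alpha}$ form a basis of $\mathbb R^{2^K}$, so we can write $\tilde f_{\boldsymbol\gamma}=\sum_{\boldsymbol\alpha}t_{\boldsymbol\gamma\boldsymbol\alpha}f_{\boldsymbol\alpha}$. Summing over $u$ shows that each row of the square matrix $\boldsymbol T=(t_{\boldsymbol\gamma\boldsymbol\alpha})$ sums to one. Compare the coefficients of $f_{\boldsymbol\alpha}$ in (2), and then sum over $w$:

$$
\pi_{\boldsymbol\alpha}g_{\boldsymbol\alpha}(v)\,h_{\boldsymbol\alpha}(w)=\sum_{\boldsymbol\gamma}t_{\boldsymbol\gamma\boldsymbol\alpha}\,\tilde\pi_{\boldsymbol\gamma}\tilde g_{\boldsymbol\gamma}(v)\,\tilde h_{\boldsymbol\gamma}(w),
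\tag{3}
$$

$$
\pi_{\boldsymbol\alpha}g_{\boldsymbol\alpha}(v)=\sum_{\boldsymbol\gamma}t_{\boldsymbol\gamma\boldsymbol\alpha}\,\tilde\pi_{\boldsymbol\gamma}\tilde g_{\boldsymbol\gamma}(v).
\tag{4}
$$

The $\pi_{\boldsymbol\alpha}g_{\boldsymbol\alpha}$ form a basis. By (4), the $2^K$ vectors $\tilde\pi_{\boldsymbol\gamma}\tilde g_{\boldsymbol\gamma}$ span $\mathbb R^{2^K}$, so they form a basis too. Substituting (4) into the left side of (3) and comparing coefficients in this basis gives

$$
t_{\boldsymbol\gamma\boldsymbol\alpha}\,h_{\boldsymbol\alpha}=t_{\boldsymbol\gamma\boldsymbol\alpha}\,\tilde h_{\boldsymbol\gamma}
\qquad\text{for all }\boldsymbol\gamma,\boldsymbol\alpha .
\tag{5}
$$

As the $h_{\boldsymbol\alpha}$ are distinct, each row of $\boldsymbol T$ has at most one nonzero entry. The row sums to one, so it consists of a single 1 and zeros. By (4), no column is zero. Hence $\boldsymbol T$ is a permutation matrix.

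Relabel the classes $\boldsymbol\gamma$ so that $\boldsymbol T$ is the identity. Then $\tilde f_{\boldsymbol\alpha}=f_{\boldsymbol\alpha}$, (5) gives $\tilde h_{\boldsymbol\alpha}=h_{\boldsymbol\alpha}$, and (4) gives $\tilde\pi_{\boldsymbol\alpha}\tilde g_{\boldsymbol\alpha}=\pi_{\boldsymbol\alpha}g_{\boldsymbol\alpha}$. Summing over $v$ yields $\tilde\pi_{\boldsymbol\alpha}=\pi_{\boldsymbol\alpha}$, and so $\tilde g_{\boldsymbol\alpha}=g_{\boldsymbol\alpha}$. All success probabilities therefore agree, and (1) follows because $\Psi$ is one-to-one. $\square$

*Proof of Theorem 1.* Put $s_{\boldsymbol\alpha}=\sum_{j>2K}\boldsymbol a_{\boldsymbol\alpha}^{\mathrm T}\boldsymbol\beta_j$, and define a real analytic function on $\mathbb R^{\boldsymbol\Delta}$ by

$$
F(\boldsymbol B)=\det\boldsymbol M_1\,\det\boldsymbol M_2\prod_{\boldsymbol\alpha\ne\boldsymbol\alpha'}(s_{\boldsymbol\alpha}-s_{\boldsymbol\alpha'}).
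$$

Since $\Psi$ is one-to-one, $h_{\boldsymbol\alpha}$ determines $s_{\boldsymbol\alpha}$. Thus Theorem 2 applies whenever $F(\boldsymbol B)\ne0$, and it remains to show that the closed set $Z=\{F=0\}$ is null.

Let $\boldsymbol B^*$ have entries $\beta_{k,k}=\beta_{K+k,k}=1$ and $\beta_{j_k,k}=2^k$ for $k=1,\ldots,K$, and zeros elsewhere. It lies in $\mathbb R^{\boldsymbol\Delta}$ by (G1) and (G2). At this point the numbers $s_{\boldsymbol\alpha}=\sum_k2^k\alpha_k$ are distinct, and

$$
\boldsymbol M_1=\boldsymbol M_2=\begin{pmatrix}1-\Psi(0)&\Psi(0)\\1-\Psi(1)&\Psi(1)\end{pmatrix}^{\otimes K}.
$$

The $2\times2$ factor has determinant $\Psi(1)-\Psi(0)\ne0$, so $F(\boldsymbol B^*)\ne0$.

On each line through $\boldsymbol B^*$, therefore, $F$ is an analytic function of one variable that is not identically zero. Its zeros on the line are isolated, hence countable. Integrating the indicator of $Z$ in polar coordinates centered at $\boldsymbol B^*$ shows that $Z$ is null. $\square$

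*Remark 3.* The matrix $\boldsymbol B^*$ serves only to evaluate $F$, so it need not give valid probabilities. This is why the log and identity links need no separate treatment.

*Remark 4.* The proof also covers a link that is defined, one-to-one and analytic only on an open interval $I$, provided the intercepts are active. The matrices whose linear predictors all lie in $I$ form a convex open subset of $\mathbb R^{\boldsymbol\Delta}$. Work in that set, and replace $\boldsymbol B^*$ by $\varepsilon\boldsymbol B^*$ with all intercepts reset to some $x_0\in I$, for small $\varepsilon>0$.

## 4. Discussion

The proof uses two facts from linear algebra: a spanning set of $n$ vectors in $\mathbb R^n$ is a basis, and a Kronecker product of nonsingular matrices is nonsingular. From analysis it uses polar coordinates and the isolation of zeros of an analytic function of one variable. The last step of the proof is a standard argument for the null-set lemma that CCL cite from Mityagin (2015).

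The main saving over CCL is that Kruskal's theorem disappears. One could already shorten their proof by substituting one of the special-case arguments of Sect. 3.2. It would then still be necessary to compare eigenspaces or to characterize rank-one elements, and afterwards to match the factors and remove their scaling. Here the single matrix $\boldsymbol T$ matches all three blocks, and the rest is done by summation. Summing over $w$ supplies the second basis, summing over $u$ makes the nonzero entries of $\boldsymbol T$ equal to one, and summing over $v$ recovers the proportions.

Treating all three blocks with one function also settles two details of the original argument. First, CCL describe the exceptional set for the third block by the equations $\beta_{j_k,k}=0$. Classes can also coincide when all these coefficients are nonzero, for example when that block is a single item with $\beta_{j,1}=\beta_{j,2}$. The function $F$ accounts for such coincidences. Second, their test point has nonzero intercepts, whereas $\boldsymbol B^*$ is available for every pattern allowed by (G1) and (G2).

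We do not address links that are strictly increasing but not analytic. Theorem 2 holds for them, so only the genericity step would need a new argument.

## Appendix. Scope of Theorem 1

These examples concern the statement of the theorem and are not used in its proof.

*Example 1 (An arbitrary distribution function is not enough).* Let $\Psi$ be the uniform distribution function on $[0,1]$, and let all intercepts be active. The matrices whose linear predictors all exceed 1 form a nonempty open subset of $\mathbb R^{\boldsymbol\Delta}$, on which every $\theta_{j,\boldsymbol\alpha}$ equals 1. All these matrices give the same distribution, and each has only finitely many relabelings. None is identifiable.

*Example 2 (Permuting attributes is not enough).* Take the probit link, $K=3$, $J=7$ and all entries of $\boldsymbol\Delta$ equal to 1, so that (G1) and (G2) hold. Consider the nonempty open set of parameters for which every item has eight distinct success probabilities, lowest in class $(0,0,0)$ and highest in class $(1,1,1)$. These parameters satisfy CCL's monotonicity constraints.

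Exchanging the classes $(1,0,0)$ and $(1,1,0)$ through (1) gives another parameter in this set with the same distribution. Since the success probabilities are distinct, no other permutation relates the two parameters. The exchange changes the number of mastered attributes, so it is not induced by a permutation of the attributes. Recovering attribute labels therefore requires further conditions, such as those of Zhang et al. (2026).
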